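\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{\bm X}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}

\title{Sharp horizons for the loss of identifying power\\ under latent sequential ignorability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

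\begin{abstract}
Latent sequential ignorability lets later treatments depend on a unit's potential intermediate responses and rules out any further confounding. With two treatment periods, the assumption is known to narrow the bounds on causal effects. We show that this identifying power disappears in longer studies, and we determine when. Suppose treatments and responses are binary and the observed response probabilities lie between $\delta$ and $1-\delta$. After $\log_2(1/\delta)+O(1)$ periods, any law with arbitrary unmeasured confounding can be replaced by one that satisfies latent sequential ignorability and has the same observed distribution and the same outcome distributions under the regimes being compared. Sharp bounds on population effects, and on principal effects for strata defined by earlier responses, then equal the bounds implied by positivity alone. This holds exactly and at every positivity margin. If each decision may depend only on the potential responses that precede it, the assumption is redundant for every decision after that time. The threshold cannot be lowered by more than an additive constant. For binary outcomes and small margins, conditioning on the full response profile is uninformative for every contrast at three periods and for all sequence means jointly at four. Neither number can be reduced. The proofs record the assignment mechanism in the unobservable dependence among potential responses.
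\end{abstract}

\section{Introduction}

In a longitudinal study, the people who continue a treatment may differ from those who stop in ways that the data do not record. A patient may have some idea of how she would have responded to another drug, and a firm may know how it would have fared without a loan. When this knowledge guides later choices and predicts the final outcome, the sequential ignorability assumption of \citet{robins1986} fails. \citet{ricciardi2020} proposed to condition instead on the principal stratum, the profile of all potential intermediate responses \citep{frangakis2002}. Their assumption, latent sequential ignorability (LSI), is attractive because it names the hidden confounder and ties its distribution to the data. For two periods, \citet{ohnishi2026} derives the resulting sharp bounds and shows that they can be much narrower than the bounds under unrestricted confounding, even when the dependence between the potential responses is unspecified.

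We ask whether this gain survives when treatment continues for more periods. \citet{ricciardi2020} expected the extension to leave the theoretical framework intact, and \citet{ohnishi2026} lists it as an open problem. Two forces compete. Each period adds observed response probabilities that constrain the profile. It also doubles the number of potential responses, most of whose joint distribution is never observed. We find that the second force prevails after a few periods, and that the identifying power of LSI is then exactly zero.

Our main result, Theorem~\ref{thm:main}, starts from a law with arbitrary confounding of the later treatments. It rearranges the dependence among potential responses so that each latent treatment probability can be read off the profile. The observed law and the effects of interest do not change. For a contrast between two static or dynamic regimes, seven periods suffice when response probabilities lie in $[0.1,0.9]$, and eleven when they lie in $[0.01,0.99]$. If LSI conditions only on past potential responses, the same construction shows that it restricts just the first few decisions, however long the study. Proposition~\ref{prop:lower} shows that the threshold $\log_2(1/\delta)+O(1)$ is optimal. Well below it, LSI can nearly identify an effect that positivity leaves wide open.

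Two further theorems treat LSI for the full profile. Theorem~\ref{thm:all} preserves the laws under all regimes simultaneously once the horizon is somewhat longer. Theorem~\ref{thm:small} gives the exact horizons, three and four, when the outcome is binary and the positivity margin is small. Section~\ref{sec:support} draws consequences for computation, for specified response couplings and for two-period studies with many arms. All results concern identification, and we do not study estimation.

The replacement is a form of purification. \citet{dww1951} eliminate randomization by using an atomless signal with a given law. Here the signal is finite and its law must be constructed under constraints from the data. We use the vertex count behind the Shapley--Folkman lemma \citep{starr1969}, the Markov replacement of \citet{derman1966} and the averaging of strategies in \citet{kuhn1953}. Couplings are also used to hide messages in steganography \citep{dewitt2023}. Extreme propensities are familiar from sensitivity analysis \citep{dornguo2023}, and \citet{tan2025} gives convex programs for longitudinal sensitivity bounds. \citet{alvarez2026} bound regime values when each confounder acts for one period. \citet{nguyen2024} questions the plausibility of latent ignorability for missing outcomes \citep{frangakis1999} on graphical grounds. To our knowledge, no earlier result shows that ignorability given finitely many principal strata loses all of its identifying content at a finite horizon.

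\section{Treatment histories and response profiles}\label{sec:setup}

\subsection{Data, regimes and estimands}
The data are $(\X,Z_1,S_1,\ldots,Z_{T-1},S_{T-1},Z_T,Y)$, where $T\ge2$. Treatments $Z_t$ and responses $S_t$ are binary, and $Y$ is real. We let $\X$ take countably many values, carry out each construction separately at each value, and suppress it. Write $Z=Z_{1:T}$ and $S=S_{1:T-1}$, and let $P_a$ be the observed law given $Z_1=a$.

Treatment histories form a tree. A \emph{node} is a history $v\in\{0,1\}^t$ with $1\le t\le T-1$, and $|v|=t$ is its level. A \emph{leaf} is a full sequence $z\in\{0,1\}^T$. \emph{Arm} $a$ consists of the nodes and leaves that begin with $a$. Each node has a potential response $S(v)$ and each leaf a potential outcome $Y(z)$. The responses preceding a node or leaf are $S^-(v)=(S(v_{1:i}))_{i<|v|}$. The response profiles are
\[
U_t=(S(v):|v|\le t),\qquad U=U_{T-1},
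\]
with $U_0$ constant. Let $\calF=(U,(Y(z))_z)$. We call the law of $U$ the response coupling.

A regime $g$ chooses each treatment as a function of the earlier responses, so a response history $s$ determines a sequence $g(s)$. Static sequences are special cases. The trajectory $O^g$ collects the responses and the outcome obtained by following $g$. Our estimands are functionals of the laws of $(U_{m-1},O^g)$ for a given $m$, as $g$ ranges over a family $\calG$. They include the sequence means $\psi(z)=\E\{Y(z)\}$, regime contrasts and quantile effects. They also include principal effects for any stratum defined by the first $m-1$ responses, such as the four strata of $U_1=(S(0),S(1))$.

\subsection{Assignment and overlap assumptions}
The latent treatment probability at a node of level $t$ is
\[
H(v)=\Prob(Z_{t+1}=1\mid\calF,Z_{1:t}=v).
\]
\begin{assumption}[Consistency and initial ignorability]\label{ass:cons}
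$S_t=S(Z_{1:t})$, $Y=Y(Z)$, $Z_1\indep\calF$ and $0<\Prob(Z_1=1)<1$.
\end{assumption}
\begin{assumption}[Positivity]\label{ass:pos}
For a given $\epsilon\in(0,1/2)$, every $H(v)$ lies in $[\epsilon,1-\epsilon]$.
\end{assumption}
Let $\calA_\epsilon$ be the set of laws of $(\calF,Z)$ satisfying these two assumptions. In this model, later treatments may depend arbitrarily on all potential responses and outcomes, subject only to the margin $\epsilon$.

LSI extends to several periods in two natural ways:
\begin{align}
Z_{t+1}&\indep\calF\mid Z_{1:t},U, &&\text{(joint LSI)}\label{eq:joint}\\
Z_{t+1}&\indep\calF\mid Z_{1:t},U_t, &&\text{(ordered LSI)}\label{eq:ordered}
\end{align}
for $t=1,\ldots,T-1$. Joint LSI says that every $H(v)$ is a function of $U$. It treats the whole profile as a baseline trait, as in the discussion of \citet{ohnishi2026}. Ordered LSI says that $H(v)$ is a function of $U_{|v|}$, which matches the verbal description in \citet{ricciardi2020}. It implies joint LSI, and the two coincide with the usual assumption when $T=2$.

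If every response is constant, LSI is ordinary sequential ignorability. Some variation in the responses is therefore necessary for our results. The following condition involves only the observed law.
\begin{assumption}[Response overlap]\label{ass:overlap}
For some $\delta\in(0,1/2]$ and all observed histories, $\delta\le\Prob(S_t=1\mid Z_{1:t},S_{1:t-1})\le1-\delta$.
\end{assumption}

\subsection{Labels and states}\label{sec:labels}
It is convenient to make the treatment probabilities part of the latent vector. A \emph{labelled law} is a joint law of $\calF$ and labels $W(v)\in[\epsilon,1-\epsilon]$. It generates a full-data law by drawing $Z_1$ independently with its observed probability and then drawing $Z_{t+1}$ from Bernoulli$\{W(Z_{1:t})\}$. The probability of reaching $v$ from its initial treatment is
\[
r(v)=\prod_{i<|v|}W(v_{1:i})^{v_{i+1}}\{1-W(v_{1:i})\}^{1-v_{i+1}},
\]
and the generated observed law is
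\begin{equation}\label{eq:obs}
P_{z_1}(Z=z,S=s,Y\in B)=\E\bigl[r(z)\ind{S^-(z)=s,\ Y(z)\in B}\bigr].
\end{equation}
The generated law lies in $\calA_\epsilon$, because $H(v)$ is a conditional average of $W(v)$. If $W(v)$ is a function of $\calF$, then $H(v)=W(v)$.

Conversely, any $Q\in\calA_\epsilon$ is generated by the labels $W=H$. It is also generated by \emph{endpoint labels}, drawn from $\{\epsilon,1-\epsilon\}$ independently given $\calF$ with means $H(v)$, since $\E\{r(z)\mid\calF\}$ is unchanged. The two choices can be combined across nodes. With endpoint labels, $r(v)$ takes at most $|v|$ values.

For a fixed $m$, the \emph{state} of a node or leaf with $|v|\ge m$ is
\begin{equation}\label{eq:state}
\sigma(v)=\bigl(U_{m-1},S^-(v),r(v)\bigr).
\end{equation}
We use two facts about states. First, $(\sigma(v),S(v),W(v))$ determines the state of each child of $v$. Second, the separate laws of $(\sigma(z),Y(z))$, one for each leaf, determine both the observed law \eqref{eq:obs} and the law of $(U_{m-1},O^g)$ for every regime. The latter holds because, for each $s$, the event $O^g\in\{s\}\times B$ is $\{S^-(z)=s,Y(z)\in B\}$ with $z=g(s)$. Dependence between branches of the tree can thus be changed freely, provided these laws are kept.

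\section{Loss of identifying power}\label{sec:results}

\subsection{Recording assignment in the response profile}
Two lemmas turn the freedom between branches into a record of the labels. The first spreads the responses over many values without changing their margins.

\begin{lemma}[Spreading]\label{lem:spread}
Let $1\le j\le n/2$ be integers and $p_1,\ldots,p_n\in[j/n,1-j/n]$. There is a random vector in $\{0,1\}^n$ with these means, each of whose values has probability at most $1/\binom nj$.
\end{lemma}

The second makes hidden variables an exact function of visible ones. Its first part does this for all but a few visible values. Its second part resolves those values by pairing them with the other arm.

\begin{lemma}[Exact purification]\label{lem:purify}
For $a=0,1$, let $(V_a,\Lambda_a)$ take finitely many values and let $\phi_a(V_a,\Lambda_a)\in\mathbb R^d$.
\begin{enumerate}[label=(\roman*),nosep]
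\item The law of $(V_a,\Lambda_a)$ can be changed, without enlarging its support or altering the law of $V_a$ or the mean of $\phi_a$, so that $V_a$ determines $\Lambda_a$ except at $d$ or fewer values of $V_a$.
\item Suppose that, for each $a$, any $d$ values of $V_a$ have total probability at most $1/3$. Then the two changed laws can be chosen and coupled so that $(\Lambda_0,\Lambda_1)$ is a function of $(V_0,V_1)$.
\end{enumerate}
\end{lemma}
The proofs are in Sections~\ref{pf:spread} and~\ref{pf:purify}.

\subsection{The law-preserving replacement}
The lemmas cannot be applied directly to a confounded law. Overlap concerns the observed responses, which may be deterministic once the labels are known. The next theorem first adds randomness at nodes that the regimes of interest do not visit, in a way that leaves the observed law unchanged.

\begin{theorem}[Replacement by a latent ignorable law]\label{thm:main}
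Let $Q\in\calA_\epsilon$ satisfy Assumption~\ref{ass:overlap}. Fix $m\le T-1$ and a family $\calG$ of regimes. Suppose that, for every value of $U_{m-1}$, each arm has at least $n$ nodes of level $m$ through which no regime in $\calG$ passes. Suppose also that some integer $j$ satisfies
\begin{equation}\label{eq:cond}
1\le j\le\delta n,\qquad \binom nj\ge 6m2^m.
\end{equation}
Then there is a law $Q'\in\calA_\epsilon$ with the same observed law and the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Each latent treatment probability $H'(v)$ is a function of $U_{\max(m,|v|)}$.
\item The law of $(U_{m-1},O^g)$ is the same under $Q$ and $Q'$ for every $g\in\calG$. For every other regime, it changes by at most $2j/(\delta n)$ in total variation.
\item Every $H'(v)$ equals $\epsilon$ or $1-\epsilon$. If $Q$ satisfies \eqref{eq:ordered} for $Z_2,\ldots,Z_m$, one may instead keep $H'(v)=H(v)$ for $|v|<m$, and then $Q'$ satisfies ordered LSI.
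\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: labels.} Give $Q$ endpoint labels. For the second option in (iii), use $W(v)=H(v)$ at levels below $m$ instead. In either case the labels take finitely many values. Given $U_{m-1}$, the reach probability of a node of level $m$ takes at most $m$ values.

\emph{Step 2: adding randomness.} Call a node $v$ of level $t\ge m$ \emph{open} if no regime in $\calG$ passes through $v_{1:m}$. This depends only on $v$ and $S^-(v)$. Each arm has at least $n_t=2^{t-m}n$ open nodes of level $t$. Put $\eta_t=j/(\delta n_t)\le1$.

Go down the tree from level $m$, tossing an independent coin with success probability $\eta_t$ at each open node of level $t$. Mark a node if its coin succeeds or its parent is marked. At a marked node, discard $S(v)$ and $W(v)$. Draw a new $S(v)$ from the observed law of $S_t$ given $Z_{1:t}=v$ and $S_{1:t-1}=S^-(v)$, using the current responses at its ancestors. Then draw $W(v)\in\{\epsilon,1-\epsilon\}$ with mean equal to the observed probability of $Z_{t+1}=1$ given that history and $S_t=S(v)$. This is possible because observed treatment probabilities are averages of $H$. At a leaf with a marked parent, draw $Y(z)$ from the observed law of $Y$ given $Z=z$ and $S=S^-(z)$. Call the resulting labelled law $\widetilde Q$.

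The observed law is unchanged. To see this, fix $(z,s)$. Along the path $z$ with responses $s$, the coins produce their first success at level $t$ with a probability $c_t$ that depends only on $(z,s)$, and no success with probability $c_\infty=1-\sum_tc_t$. A first success at level $t$ contributes to the right side of \eqref{eq:obs} the amount
\[
c_t\,\E_Q\bigl[r(z_{1:t})\ind{S^-(z_{1:t})=s_{1:t-1}}\bigr]\;
P_{z_1}(Z=z,S=s,Y\in B\mid Z_{1:t}=z_{1:t},S_{1:t-1}=s_{1:t-1}).
\]
The expectation is the probability of the conditioning event, so this equals $c_tP_{z_1}(Z=z,S=s,Y\in B)$. The case of no success contributes the same probability times $c_\infty$, and the weights sum to one.

The profile $U_{m-1}$ is untouched. A regime in $\calG$ meets no open node, so its trajectory is untouched too. Any other trajectory changes only if a coin on its path succeeds, which has probability at most $\sum_{t\ge m}\eta_t\le2j/(\delta n)$. Hence $\widetilde Q$ satisfies (ii).

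Under $\widetilde Q$, let $K_v(\cdot\mid\sigma)$ be the law of $(S(v),W(v))$ given $\sigma(v)$, and let $K_z(\cdot\mid\sigma)$ be the law of $Y(z)$ given $\sigma(z)$. The state determines whether $v$ is open, and the coin at an open node is independent of the state. By Assumption~\ref{ass:overlap},
\begin{equation}\label{eq:random}
K_v\{S(v)=s\mid\sigma\}\ge\eta_t\delta=j/n_t\qquad(s=0,1)
\end{equation}
at every open node of level $t$.

\emph{Step 3: level $m$.} We now build $Q'$, starting from the original law of $U_{m-1}$. Condition on its value and treat each arm $a$ separately. Let $V_a$ collect the responses at level $m$, and let $\Lambda_a$ collect the labels at levels up to $m$. Draw the labels at levels below $m$ from their original conditional law. They determine the states at level $m$. Given these labels, draw $V_a$ with the margins prescribed by the kernels $K_v$. By \eqref{eq:random}, we may use Lemma~\ref{lem:spread} on $n$ open nodes and draw the other responses independently. Each value of $V_a$ then has probability at most $1/\binom nj$, given the earlier labels and hence also without them. Finally draw each $W(v)$ from $K_v$ given $S(v)$.

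Let $\phi_a$ list the indicators of the possible values of $(r(v),S(v),W(v))$ at the $2^{m-1}$ nodes of level $m$ in arm $a$. We may take $d=4m2^{m-1}$, and \eqref{eq:cond} gives $\binom nj\ge3d$. Lemma~\ref{lem:purify}(ii) supplies a joint law for both arms in which all these labels are functions of $(V_0,V_1)$. After averaging over $U_{m-1}$, the labels are functions of $U_m$, and each $(\sigma(v),S(v),W(v))$ with $|v|=m$ has its law under $\widetilde Q$. The support has not grown, so the labels keep the form chosen in Step~1.

\emph{Step 4: later levels and outcomes.} Let $m<t\le T-1$. Suppose the labels at levels below $t$ are functions of $U_{t-1}$ and each state at level $t$ has its law under $\widetilde Q$. Condition on $U_{t-1}$, which now determines these states. Repeat Step~3 with the responses and labels at level $t$ only, using $n_t$ open nodes and $d=4\cdot2^{t-1}$. Since $\binom{2n}j\ge2\binom nj$,
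\[
\binom{n_t}j\ge2^{t-m}\binom nj\ge6\cdot2^t=3d.
\]
The new labels are therefore functions of $U_t$. Given $U_{t-1}$, each pair $(S(v),W(v))$ has law $K_v(\cdot\mid\sigma(v))$. Thus each state at level $t+1$ has its law under $\widetilde Q$, which continues the induction.

Finally, draw the outcomes independently given $U$ from $K_z(\cdot\mid\sigma(z))$. Each $(\sigma(z),Y(z))$ then has its law under $\widetilde Q$. By Section~\ref{sec:labels}, the generated law $Q'$ has the original observed law and satisfies (ii). Its labels are functions of $U$, so $H'=W$, which gives (i) and (iii).
\end{proof}

The condition on $\calG$ always holds with $n=2^{m-1}-|\calG|$. For two regimes, take $j=3$. The second inequality in \eqref{eq:cond} holds at $m=6$, where it reads $4060\ge2304$. Each increase in $m$ multiplies its left side by more than eight and its right side by less than three. Hence \eqref{eq:cond} holds for all
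\begin{equation}\label{eq:mdelta}
m\ge m(\delta)=\max\bigl\{6,\ \lceil\log_2(6/\delta+4)\rceil\bigr\}.
\end{equation}

\begin{corollary}[Equality of identified sets]\label{cor:sets}
Suppose the observed law satisfies Assumption~\ref{ass:overlap} and $(m,\calG)$ meets the conditions of Theorem~\ref{thm:main}. This is the case if $|\calG|\le2$ and $m(\delta)\le m\le T-1$. For every $\epsilon$, the identified set for the laws of $(U_{m-1},O^g)$, $g\in\calG$, satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item It is the same under joint LSI as under $\calA_\epsilon$.
\item It is the same under ordered LSI as when \eqref{eq:ordered} is imposed only on $Z_2,\ldots,Z_m$.
\end{enumerate}
Both statements remain true when the law of $U_{m-1}$ is specified.
\end{corollary}
In each part, one model is contained in the other, and Theorem~\ref{thm:main} gives the reverse inclusion of identified sets. The index $m(\delta)$ depends on neither $\epsilon$ nor $T$. For example, $m(0.1)=6$. In a study with such response probabilities, ordered LSI for the seventh and all later decisions adds nothing to what can be said about a contrast. Specifying the odds ratio between $S(0)$ and $S(1)$, as in the two-period analysis, does not help.

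Much larger families can be preserved under joint LSI. Take $m=T-1$, $j=2T$ and $n=\lceil2T/\delta\rceil$, and suppose $n\le2^{T-2}$. Then $\binom nj\ge2^j$ verifies \eqref{eq:cond}, so $\calG$ can contain all but $4n$ of the $2^T$ static sequences. Taking $\calG$ empty and $j=3$ instead shows that, for $m\ge m(\delta)$, all regimes are preserved simultaneously to within $12/(\delta2^m)$. At longer horizons there is no error at all.

\begin{theorem}[Exact replacement for all regimes]\label{thm:all}
Let $Q\in\calA_\epsilon$ satisfy Assumption~\ref{ass:overlap}, and suppose
\[
T\ge(\epsilon^{-1}+\delta^{-1})\log(24T).
\]
Then some $Q'\in\calA_\epsilon$ satisfies joint LSI, has the same observed law as $Q$, and gives $O^g$ the same law as $Q$ for every regime $g$.
\end{theorem}
The proof is in Section~\ref{pf:all}. At these horizons, joint LSI could not be refuted even by supplementing the study with an infinitely large randomized trial of every regime.

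\subsection{The critical horizon}
A simple observed law shows that the number of periods in \eqref{eq:mdelta} is needed. Let $P^\delta$ make all recorded variables independent, with $Z_t$ and $Y$ distributed as Bernoulli$(1/2)$ and $S_t$ as Bernoulli$(\delta)$, where $\delta\le1/2$.

\begin{proposition}[Identifying power before the threshold]\label{prop:lower}
Consider laws in $\calA_\epsilon$ with observed law $P^\delta$, and fix a sequence $z$.
\begin{enumerate}[label=(\alph*),nosep]
\item Under ordered LSI, $|\psi(z)-1/2|\le5\delta2^T/\epsilon$.
\item Under joint LSI, $|\psi(z)-1/2|\le3\delta\{2(1-\epsilon)/\epsilon\}^{T-1}$.
\item For $1\le\ell\le T-1$, some law satisfies \eqref{eq:ordered} for all but the last $\ell$ decisions and has $\psi(z)=1-(2-2\epsilon)^{-\ell}/2$.
\end{enumerate}
\end{proposition}
The proof is in Section~\ref{pf:lower}. Parts (a) and (c), with $\ell=1$ and $T=m+1$, show that Corollary~\ref{cor:sets}(b) fails when $\delta2^m<\epsilon(1-2\epsilon)/40$. By \eqref{eq:mdelta}, it holds for contrasts when $m\ge6$ and $\delta2^m\ge8$. For each fixed $\epsilon$, the critical index under ordered LSI is therefore $\log_2(1/\delta)+O(1)$.

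For joint LSI, parts (b) and (c) show that the critical horizon has order $\log(1/\delta)$ at each fixed $\epsilon$. At $\epsilon=1/2-1/(2T)$, the bound in (b) is at most $12\delta2^T$, while (c) with $\ell=T-1$ gives $\psi(z)\ge2/3$. Corollary~\ref{cor:sets}(a) then fails when $\delta2^T<1/72$. The smallest horizon that works for all margins is again $\log_2(1/\delta)+O(1)$.

\subsection{Exact horizons for small margins}
Joint LSI loses its power sooner when the margin is small. Responses at nodes that a unit is very unlikely to reach then have little influence on the observed law, and they can record the unit's likely treatments directly. For example, a unit that follows a path through $(a,0)$ reveals nothing about $S(a,1)$. The parity of $S(a,0)+S(a,1)$ can therefore store any chosen bit.

For a binary outcome, put $\kappa=(1-\epsilon)^{T-1}$ and
\[
I(z)=\left[\frac{P_{z_1}(Z=z,Y=1)}{\kappa},\ 1-\frac{P_{z_1}(Z=z,Y=0)}{\kappa}\right].
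\]
As $\epsilon\downarrow0$, this becomes the no-assumption interval of \citet{robins1989} and \citet{manski1990} for a randomized first treatment.

\begin{theorem}[Three and four periods]\label{thm:small}
Let $Y$ be binary, and suppose $p_*=\min_{z,s,y}P_{z_1}(Z=z,S=s,Y=y)$ is positive. If $1-\kappa\le p_*$, the identified set for $(\psi(z))_z$ under $\calA_\epsilon$ is $\prod_zI(z)$. For the same margins, adding joint LSI gives the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $T\ge3$, the identified set for $(\psi(z),\psi(z'))$ is $I(z)\times I(z')$ for all $z\ne z'$.
\item If $T\ge4$, the identified set for the whole vector is $\prod_zI(z)$.
\end{enumerate}
Neither horizon can be reduced. For $T=2$ in (a) and $T=3$ in (b), there are observed laws with $p_*>0$ at which the closure of the union of the identified sets over $\epsilon>0$ is strictly smaller than the no-assumption set.
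\end{theorem}
The proof is in Section~\ref{pf:small}. Under joint LSI with no fixed margin, as in the original two-period formulation, a third period thus returns every sequence contrast to its no-assumption bounds. This holds for every observed law with positive cells.

\subsection{Supporting results}\label{sec:support}
The first consequence is computational. A direct calculation under joint LSI involves $2^{2^T-2}$ strata and is nonconvex. Beyond the critical horizon, the strata can be dropped.

\begin{corollary}[Sharp bounds by linear programming]\label{cor:lp}
Let $Y$ have a fixed finite support. Under the conditions of Corollary~\ref{cor:sets}, the sharp bounds under joint LSI on any linear combination of the mean outcomes of regimes in $\calG$ are the values of a linear program with $O(T4^T)$ variables and constraints.
\end{corollary}
The program is given in Section~\ref{pf:lp}.

Theorem~\ref{thm:main} changes the coupling of the later responses. The vertex count in Lemma~\ref{lem:purify}(i) shows that fixing the whole coupling helps only if a few strata carry substantial mass.

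\begin{proposition}[Fully specified coupling]\label{prop:coupling}
For every $Q\in\calA_\epsilon$, some $Q'\in\calA_\epsilon$ satisfies joint LSI and has the same observed law and the same law of $U$. For each regime, the laws of $O^g$ under $Q$ and $Q'$ differ in total variation by at most the sum of the $(T-1)4^{T-1}$ largest probabilities $\Prob(U=u)$.
\end{proposition}
The proof is in Section~\ref{pf:coupling}. For independent Bernoulli$(1/2)$ responses and $T=5$, the bound is $2^{-20}$.

Finally, the loss is driven by the number of potential responses, so it can also occur with two periods. Let the first treatment take $2n$ values, each with positive probability, and let $U$ list the $2n$ potential responses. The other definitions are unchanged.

\begin{corollary}[Many initial treatments]\label{cor:arms}
Let $T=2$, and suppose Assumption~\ref{ass:overlap} holds and $\binom nj\ge12n$ for some integer $1\le j\le\delta n$. Every $Q\in\calA_\epsilon$ can be replaced by a law in $\calA_\epsilon$ satisfying LSI, with the same observed law and the same law of $O^g$ for every regime.
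\end{corollary}
The proof is in Section~\ref{pf:arms}. \citet{ohnishi2026} analyzes two arms of the gym experiment of \citet{milkman2021}, which had $54$. With $n=27$ and $j=2$, LSI for the profile of all $54$ responses adds nothing to positivity if the conditional attendance probabilities lie in $[2/27,25/27]$. We have not checked that condition in the data. The example shows that the strength of LSI depends on which arms the analyst includes in the profile.

\section{Discussion}
Beyond a few periods, the statement that principal strata account for confounding does not by itself restrict causal effects. Any narrowing of the bounds must come from the margin, from the first few decisions under ordered LSI, or from further assumptions on the coupling or the outcomes. It would be useful to know which scientifically credible couplings, such as those generated by a small number of latent classes, remain informative at long horizons. Restrictions on effect heterogeneity need separate study, because the replacement changes the outcome laws within the finest strata. Two quantitative questions also remain. We have not determined how the critical horizon under joint LSI depends jointly on $\epsilon$ and $\delta$ between the ranges covered by Corollary~\ref{cor:sets} and Theorem~\ref{thm:small}. Nor do we know whether the longer horizon in Theorem~\ref{thm:all} is needed to preserve all regimes at once.

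\clearpage
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}\renewcommand{\theHequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}\renewcommand{\theHlemma}{S\arabic{lemma}}

\section{Two auxiliary constructions}\label{sec:aux}
In this supplement, states are defined with $m=1$, so $\sigma(v)=(S^-(v),r(v))$.

\paragraph{The Markov version.}
Start from a law with endpoint labels. Let $K_v(\cdot\mid\sigma)$ be its law of $(S(v),W(v))$ given $\sigma(v)$, and $K_z(\cdot\mid\sigma)$ its law of $Y(z)$ given $\sigma(z)$. Its \emph{Markov version} generates the tree from the top by independent draws from these kernels. By induction on the level, every $(\sigma(z),Y(z))$ keeps its law.

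Let $\Phi_a$ list the indicators of the possible values of $(\sigma(v),S(v),W(v))$ at the nodes of level $T-1$ in arm $a$. There are $2^{T-2}$ such nodes, each with at most $(T-1)2^{T-2}$ states, so we may take the dimension of $\Phi_a$ to be
\begin{equation}\label{eq:D}
D=(T-1)4^{T-1}.
\end{equation}
The means of $\Phi_0$ and $\Phi_1$ determine the law of each leaf state. Any law of responses and labels with the same means, completed by drawing outcomes from the kernels $K_z$, therefore has the original observed law and the original law of every $O^g$.

\paragraph{Averaging within strata.}
The second construction is the usual passage from mixed to behavioral strategies.
\begin{lemma}[Averaging]\label{lem:merge}
For any labelled law, some law in $\calA_\epsilon$ satisfies joint LSI and has the same observed law and the same law of $U$. It has the same law of $Y(z)$ given $U=u$ whenever $r(z)$ and $Y(z)$ were independent given $U=u$.
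\end{lemma}
The proof is in Section~\ref{pf:merge}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:spread}}\label{pf:spread}
\begin{proof}
Let $A$ be uniform on the binary vectors with exactly $j$ ones. Independently, let $R$ have independent Bernoulli coordinates with means $(p_i-j/n)/(1-2j/n)$, taking $R=0$ if $2j=n$. The $i$th coordinate of $A+R$ modulo two has mean $j/n+(1-2j/n)\E R_i=p_i$. Given $R$, this vector is uniform on $\binom nj$ values.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:purify}}\label{pf:purify}
\begin{proof}
For (i), consider the nonnegative arrays on the original support that have the prescribed law of $V_a$ and mean of $\phi_a$. They form a nonempty polytope. If $V_a$ has $M$ values of positive probability, there are $M+d$ equations, so a vertex has at most $M+d$ positive entries. Choose a vertex. Call its positive entries at $V_a=u$ the \emph{pieces} of $u$, and let $N(u)\ge1$ be their number. Then
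\[
\sum_u\{N(u)-1\}\le d.
\]
Call $u$ \emph{split} if $N(u)\ge2$ and \emph{whole} otherwise. At most $d$ values are split, which proves (i).

For (ii), the split values of each variable have total probability at most $1/3$. Give each whole value of $V_1$ a capacity equal to its probability. The total capacity is at least $2/3$. Take the split values $u$ of $V_0$ in turn, and the pieces of each in turn. Match the mass of the current piece to whole values of $V_1$, exhausting each capacity before moving to the next, and skipping any value already matched to an earlier piece of the same $u$.

Each earlier piece leaves at most one of its matched values unexhausted. The skipped capacity thus belongs to at most $N(u)-1\le d$ values and is at most $1/3$. The total mass to be matched is also at most $1/3$, so the procedure never runs out of capacity.

In the same way, match the pieces of the split values of $V_1$ to whole values of $V_0$. The remaining capacities on the two sides have the same total, namely one minus the two split masses. Couple them arbitrarily. In the resulting coupling, no pair of positive probability has two split values. A whole value determines its own $\Lambda_a$. A pair with one split value arises from only one piece of that value. Hence $(V_0,V_1)$ determines $(\Lambda_0,\Lambda_1)$.
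\end{proof}

\subsection{Proof of Lemma~\ref{lem:merge}}\label{pf:merge}
\begin{proof}
Keep the law of $U$. Use the treatment probabilities $\E\{r(v)W(v)\mid U\}/\E\{r(v)\mid U\}$, which lie in $[\epsilon,1-\epsilon]$. By induction on the level, the new reach probability of $v$ is $\E\{r(v)\mid U\}$. Given $U$, draw the outcomes independently from the laws
\[
B\longmapsto\E[r(z)\ind{Y(z)\in B}\mid U]\,/\,\E\{r(z)\mid U\}.
\]
Joint LSI holds. The right side of \eqref{eq:obs} is unchanged because $S^-(z)$ is a function of $U$. The last claim follows from the display.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{pf:all}
\begin{proof}
Give $Q$ endpoint labels and pass to the Markov version. Let $V_a$ collect all responses in arm $a$, and $\Lambda_a$ all labels in that arm. It suffices to show that any $D$ values of $V_a$ have total probability at most $1/3$. Lemma~\ref{lem:purify}(ii), with $\phi_a=\Phi_a$, then makes all labels functions of $U$, and Section~\ref{sec:aux} completes the law.

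Put $\ell=\lceil\delta^{-1}\log(24T)\rceil$ and $t=T-\ell$. The condition on $T$ gives
\[
t-1>\epsilon^{-1}\log(24T)-2\ge\epsilon^{-1}\log(6T),
\]
because $\epsilon^{-1}\log4>2$. For a node $v$ of level $t$ in arm $a$, let $V(v)$ collect the responses at $v$ and its descendants. Given all variables at levels below $t$, these arrays are independent, and the law of $V(v)$ depends only on $\sigma(v)$. Call a state \emph{bad} if some value of $V(v)$ has conditional probability greater than $1/2$, and \emph{good} otherwise.

Fix a bad state $(s,\rho)$ at $v$, with most likely array $u$. Let $C$ be the observed event that $Z_{1:t}=v$, $S_{1:t-1}=s$ and the remaining $\ell$ responses agree with $u$ along the treatments received. Every unit that reaches $v$ with this state and $V(v)=u$ belongs to $C$. Together with Assumption~\ref{ass:overlap}, this gives
\[
\tfrac12\rho\,\Prob\{\sigma(v)=(s,\rho)\}\le P_a(C)\le(1-\delta)^\ell P_a(Z_{1:t}=v,S_{1:t-1}=s).
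\]
Sum over $v$, $s$ and the at most $t$ values of $\rho$ to obtain
\[
\E\sum_vr(v)\ind{\sigma(v)\text{ is bad}}\le2t(1-\delta)^\ell\le\tfrac1{12}.
\]
The reach probabilities at level $t$ in the arm sum to one. By Markov's inequality, the good nodes carry at least half of this sum with probability at least $5/6$. Each $r(v)$ is at most $(1-\epsilon)^{t-1}\le1/(6T)$, so on that event there are at least $3T$ good nodes. By conditional independence, each value of $V_a$ then has conditional probability at most $2^{-3T}$. Any $D$ values therefore have total probability at most
\[
\tfrac16+D2^{-3T}=\tfrac16+(T-1)2^{-T-2}\le\tfrac13.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}
\begin{proof}
Use the labels $W=H$. Under $P^\delta$, we have $\E\,r(v)=2^{1-|v|}$ and $\E[r(z)\ind{Y(z)=y}]=2^{-T}$. Also $\E\{r(v)S(v)\}=2^{1-|v|}\delta$.

(a) Put $\beta=\delta2^T/\epsilon$. The claim is trivial unless $\beta\le1/10$. Let $A_t=\{U_t=0\}$, with $A_0$ the whole space. By ordered LSI, $r(v)$ equals a constant $\rho(v)$ on $A_{|v|-1}$. We show by induction that, for $t=1,\ldots,T$,
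\begin{equation}\label{eq:induct}
\Prob(A_{t-1})\ge1-\beta,\qquad\rho(v)\ge2^{-t}\quad(|v|=t).
\end{equation}
This is clear for $t=1$. Suppose it holds at all levels $i\le t$, where $t\le T-1$. For $|v|=i$,
\[
\rho(v)\Prob(A_{i-1})\le2^{1-i},\qquad\rho(v)\Prob\{A_{i-1},S(v)=1\}\le2^{1-i}\delta.
\]
The first inequality gives $\rho(v)\le2^{2-i}$. The second, summed over the $2^i$ nodes, gives $\Prob(A_{i-1}\setminus A_i)\le2^{i+1}\delta$. Hence $1-\Prob(A_t)\le2^{t+2}\delta\le\beta$.

For $|v'|=t+1$, we have $r(v')\le2^{2-i}(1-\epsilon)^{t+1-i}$ on $A_{i-1}$. Therefore
\begin{equation}\label{eq:except}
\E\{r(v')\mathbf 1_{A_t^c}\}\le\sum_{i\le t}8\delta(1-\epsilon)^{t+1-i}\le8\delta/\epsilon=8\beta2^{-T}.
\end{equation}
Since $\E\,r(v')=2^{-t}$, it follows that $\rho(v')\ge2^{-t}(1-4\beta)\ge2^{-t-1}$. This proves \eqref{eq:induct}.

At the leaf $z$, \eqref{eq:except} gives $2^{-T}\le\rho(z)\Prob\{Y(z)=y\}+8\beta2^{-T}$, while $\rho(z)\le2^{1-T}/(1-\beta)$. Thus $\Prob\{Y(z)=y\}\ge(1-\beta)(1-8\beta)/2\ge1/2-5\beta$ for both values of $y$.

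(b) Since $r(v)\ge\epsilon^{|v|-1}$, we have $\E\,S(v)\le\delta(2\epsilon)^{1-|v|}$. Summing over nodes,
\[
\gamma:=\Prob(U\ne0)\le2\delta\sum_{t=1}^{T-1}\epsilon^{1-t}\le2\delta\epsilon^{1-T}.
\]
Put $L=(2-2\epsilon)^{T-1}\ge1$. The claim is trivial if $\gamma L\ge1/2$, so suppose otherwise. Under joint LSI, $r(z)$ is a constant $\rho$ on $\{U=0\}$. Then
\[
\rho(1-\gamma)\le2^{1-T},\qquad2^{-T}\le\rho\,\Prob\{Y(z)=y\}+\gamma(1-\epsilon)^{T-1}.
\]
Hence $\Prob\{Y(z)=y\}\ge(1-\gamma)(1/2-\gamma L)\ge1/2-3\gamma L/2$ for both $y$, which gives the bound.

(c) Let all potential variables be independent. Take the responses to be Bernoulli$(\delta)$ and the outcomes other than $Y(z)$ to be Bernoulli$(1/2)$, and set $\Prob\{Y(z)=0\}=(2-2\epsilon)^{-\ell}/2$. Use treatment probability $1/2$ except at the last $\ell$ nodes on the path to $z$. At such a node, let $\pi$ be the proportion with $Y(z)=0$ among arriving units. These units continue toward $z$ with probability $1-\epsilon$. The others continue with probability $\{1/2-\pi(1-\epsilon)\}/(1-\pi)$, which lies in $[\epsilon,1/2]$ for $\pi\le1/2$. The overall continuation probability is $1/2$. Each of the $\ell$ nodes multiplies $\pi$ by $2-2\epsilon$, so it reaches $1/2$ at the leaf. The observed law is $P^\delta$.
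\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{pf:small}
\begin{proof}
Since $r(z)\le\kappa$, equation \eqref{eq:obs} gives $P_{z_1}(Z=z,Y=y)\le\kappa\Prob\{Y(z)=y\}$. Thus $\psi(z)\in I(z)$ throughout $\calA_\epsilon$.

\emph{Attainment in $\calA_\epsilon$.} A \emph{cell} is a pair $c=(z,s)$. A \emph{type} is a pair $(c_0,c_1)$ of cells, one in each arm, and we call the treatment sequence of $c_a$ its intended path in arm $a$. Assign to each type any profile $U$ that agrees with the responses of $c_0$ and $c_1$ on the intended paths. At each node on an intended path, choose the endpoint label that continues along the path with probability $1-\epsilon$. Use the label $\epsilon$ elsewhere.

Give the type probability $x_0(c_0)x_1(c_1)$, for probability vectors $x_0,x_1$ to be chosen. A unit in arm $a$ follows its intended path with probability $\kappa$. It is therefore recorded in cell $c$ with probability $\kappa x_a(c)+o_a(c)$, where $o_a(c)$ is the contribution from units that leave their intended path. The vector $o_a$ is nonnegative, sums to $1-\kappa$ and is continuous in $(x_0,x_1)$. Since $1-\kappa\le p_*$, the map
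\[
(x_0,x_1)\longmapsto\bigl((P_0-o_0)/\kappa,\ (P_1-o_1)/\kappa\bigr)
\]
sends the product of the two simplices into itself, where $P_a$ here denotes the vector of cell probabilities. At a fixed point, which exists by Brouwer's theorem, the observed cell probabilities are reproduced and every $x_a(c)$ is positive.

Choose $\lambda_z\in[0,1]$ for each $z$, and write $a=z_1$. For types whose intended path in arm $a$ is not $z$, let $Y(z)$ be Bernoulli$(\lambda_z)$. For types with $c_a=c=(z,s)$, let it be Bernoulli with mean
\[
\frac{P_a(c,Y=1)-\lambda_zo_a(c)}{P_a(c)-o_a(c)}.
\]
This lies in $[0,1]$ because $o_a(c)\le p_*$. The observed law is now reproduced in full. The mean $\psi(z)$ is affine in $\lambda_z$, does not depend on the other $\lambda$ values, and equals the two endpoints of $I(z)$ at $\lambda_z=0$ and $1$. Hence all of $\prod_zI(z)$ is attained.

\emph{Attainment under joint LSI.} Suppose that $U$ reveals whether $z$ is an intended path. Given $U$, either $r(z)=\kappa$ is constant, or $Y(z)$ is Bernoulli$(\lambda_z)$ for every type present. In both cases $r(z)$ and $Y(z)$ are conditionally independent, so Lemma~\ref{lem:merge} preserves $\psi(z)$. It remains to choose the responses off the intended paths.

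If $T\ge3$, exactly one of $S(a,0)$ and $S(a,1)$ is off the intended path in arm $a$. The parity of their sum can be set freely in each arm. Use the parity in arm $0$ to record whether $z$ is an intended path, and the parity in arm $1$ to record whether $z'$ is. This proves (a).

If $T\ge4$, let $b$ be the intended path in a given arm. For $t=2,\ldots,T-1$, set the response at the sibling of $b_{1:t}$ so that
\[
S(b_{1:t-1},0)+S(b_{1:t-1},1)\equiv b_t\pmod2.
\]
The node $(b_1,1-b_2,0)$ is neither on the path nor one of these siblings, and we set its response to $b_T$. The profile then reveals $b_2,b_3,\ldots,b_T$ in succession. This proves (b).

\emph{Necessity of the horizons.} For $T=2$, \citet[Section~3.3]{ohnishi2026} considers response probabilities $1/10$ and $1/2$ in arms $0$ and $1$, with second-treatment probabilities and outcome means $1/2$. With the coupling unspecified, the union of the identified sets for $\psi(1,1)$ has closure $[5/12,7/12]$. The no-assumption interval is $[1/4,3/4]$.

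For $T=3$, the observed law and sequence means under joint LSI are polynomials in the stratum probabilities $e(u)$, the treatment probabilities and the outcome means $\mu(z,u)$. Allow the treatment probabilities to range over $[0,1]$, so that the parameter space is compact. Let $\mathcal C$ be the set of observed laws $(P_0,P_1)$ induced by a parameter with
\begin{equation}\label{eq:corner}
\psi(z)=1-P_{z_1}(Z=z,Y=0)\quad\text{for all }z.
\end{equation}
The set $\mathcal C$ is closed. By compactness, it contains every observed law at which the corner \eqref{eq:corner} is a limit of identified values. It suffices to find one law outside $\mathcal C$, since all nearby laws with positive cells are then outside too.

Let $S_1=Y=0$ always. In arm $1$, let $(Z_2,S_2,Z_3)$ be uniform on its eight values. In arm $0$, let $Z_2=S_2=0$ and $P_0(Z_3=1)=1/16$. Suppose this law is in $\mathcal C$, and write $r(z,u)$ for the reach probability in stratum $u$. On strata with $e(u)>0$, \eqref{eq:corner} forces $\{1-\mu(z,u)\}\{1-r(z,u)\}=0$, and $Y=0$ forces $\mu(z,u)r(z,u)=0$. Hence $r(z,u)\in\{0,1\}$, and each stratum produces a single cell in each arm. These strata have $S(0)=S(1)=S(0,0)=0$, so there are at most eight. Arm $1$ then requires exactly eight, each of probability $1/8$. This makes $P_0(Z_3=1)$ a multiple of $1/8$, a contradiction.
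\end{proof}

\subsection{Proof of Corollary~\ref{cor:lp}}\label{pf:lp}
\begin{proof}
By Corollary~\ref{cor:sets}(a), we may optimize over laws with endpoint labels. Write a state as $(s,k)$, where $k$ counts the factors $\epsilon$ in $r(v)$. The nonnegative variables are the state probabilities $\pi(v,s,k)$, their joint probabilities $x(v,s,k;s',w)$ with $(S(v),W(v))$, and, at leaves, their joint probabilities $x(z,s,k;y)$ with $Y(z)$. Variables with $k$ outside its range are zero. Put $w_0=\epsilon$ and $w_1=1-\epsilon$, and write $vb$ for a child of $v$. The constraints are $\pi(a,\emptyset,0)=1$ for $a=0,1$, and
\begin{gather*}
\sum_{s',w}x(v,s,k;s',w)=\pi(v,s,k),\qquad\sum_yx(z,s,k;y)=\pi(z,s,k),\\
\pi(vb,(s,s'),k)=x(v,s,k;s',w_b)+x(v,s,k-1;s',w_{1-b}),\\
\sum_k\epsilon^k(1-\epsilon)^{T-1-k}x(z,s,k;y)=P_{z_1}(Z=z,S=s,Y=y).
\end{gather*}
Every compatible law with endpoint labels gives a feasible point. Conversely, a feasible point defines kernels $x/\pi$ at states with $\pi>0$. Drawing the tree from these kernels reproduces that point and hence the observed law. The mean outcome under $g$ is the linear function $\sum_{s,k,y}y\,x(g(s),s,k;y)$. There are $O(4^T)$ pairs $(v,s)$ and at most $T$ values of $k$.
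\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}\label{pf:coupling}
\begin{proof}
Give $Q$ endpoint labels. For each arm $a$, apply Lemma~\ref{lem:purify}(i) with $V_a=U$, with $\Lambda_a$ the labels in that arm, and with $\phi_a=\Phi_a$. Draw $\Lambda_0$ and $\Lambda_1$ independently given $U$ from the resulting laws, and draw outcomes from the kernels $K_z$. By Section~\ref{sec:aux}, this preserves the law of $U$, the observed law and the law of every $O^g$.

Now apply Lemma~\ref{lem:merge}. A regime stays in one arm $a$. Outside a set of at most $D$ strata, $U$ determines $\Lambda_a$ and hence $r(z)$ for every leaf in that arm. In those remaining strata, the conditional law of $O^g$ is unchanged. The total variation distance is at most the mass of the exceptional set, and \eqref{eq:D} gives the result.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:arms}}\label{pf:arms}
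\begin{proof}
Give $Q$ endpoint labels, and divide the initial treatments into two groups of $n$. Initial ignorability identifies each $\Prob\{S(v)=1\}$, so it lies in $[\delta,1-\delta]$. In each group, draw the responses by Lemma~\ref{lem:spread}, and draw each $W(v)$ from its original law given $S(v)$. Apply Lemma~\ref{lem:purify}(ii) to the $d=4n$ indicators of the values of $(S(v),W(v))$, using $\binom nj\ge3d$. The labels become functions of $U$, and every $(S(v),W(v))$ keeps its law. Finally draw each $Y(v,b)$ from its original law given $(S(v),W(v))$. This preserves \eqref{eq:obs} and the law of every $O^g$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Alvarez and Ferrando(2026)]{alvarez2026}
Alvarez, A. and S.~E. Ferrando (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

\bibitem[Derman and Strauch(1966)]{derman1966}
Derman, C. and R.~E. Strauch (1966). A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37, 276--278.

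\bibitem[Dorn and Guo(2023)]{dornguo2023}
Dorn, J. and K. Guo (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association} 118, 2645--2657.

\bibitem[Dvoretzky et~al.(1951)]{dww1951}
Dvoretzky, A., A. Wald, and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics} 22, 1--21.

\bibitem[Frangakis and Rubin(1999)]{frangakis1999}
Frangakis, C.~E. and D.~B. Rubin (1999). Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. \emph{Biometrika} 86, 365--379.

\bibitem[Frangakis and Rubin(2002)]{frangakis2002}
Frangakis, C.~E. and D.~B. Rubin (2002). Principal stratification in causal inference. \emph{Biometrics} 58, 21--29.

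\bibitem[Kuhn(1953)]{kuhn1953}
Kuhn, H.~W. (1953). Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, pp.\ 193--216. Princeton University Press.

\bibitem[Manski(1990)]{manski1990}
Manski, C.~F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80, 319--323.

\bibitem[Milkman et~al.(2021)]{milkman2021}
Milkman, K.~L. et~al. (2021). Megastudies improve the impact of applied behavioural science. \emph{Nature} 600, 478--483.

\bibitem[Nguyen(2024)]{nguyen2024}
Nguyen, T.~Q. (2024). In defense of MAR over latent ignorability (or latent MAR) for outcome missingness in studying principal causal effects: a causal graph view. arXiv:2407.13904.

\bibitem[Ohnishi(2026)]{ohnishi2026}
Ohnishi, Y. (2026). Sharp bounds for population and principal effects under latent sequential ignorability. arXiv:2610.14330.

\bibitem[Ricciardi et~al.(2020)]{ricciardi2020}
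Ricciardi, F., A. Mattei, and F. Mealli (2020). Bayesian inference for sequential treatments under latent sequential ignorability. \emph{Journal of the American Statistical Association} 115, 1498--1517.

\bibitem[Robins(1986)]{robins1986}
Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

\bibitem[Robins(1989)]{robins1989}
Robins, J.~M. (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In \emph{Health Service Research Methodology: A Focus on AIDS}, pp.\ 113--159. U.S. Public Health Service.

\bibitem[Schroeder de Witt et~al.(2023)]{dewitt2023}
Schroeder de Witt, C., S. Sokota, J.~Z. Kolter, J. Foerster, and M. Strohmeier (2023). Perfectly secure steganography using minimum entropy coupling. In \emph{International Conference on Learning Representations}.

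\bibitem[Starr(1969)]{starr1969}
Starr, R.~M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 25--38.

\bibitem[Tan(2025)]{tan2025}
Tan, Z. (2025). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. \emph{Biometrika} 112. arXiv:2308.15725.
\end{thebibliography}

\end{document}
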